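\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{{\mathbb E}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{{\rm tr}}

\title{Optimal rates for the homogenized diffusion coefficient: the all-pass estimates.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the homogenized diffusion coefficient of a multiscale system from one path of the slow variable, of length $T$, when the fast dynamics and the scale separation $\epsilon$ are unknown. For a multiscale Ornstein--Uhlenbeck process, an $L_2$-error of order $\epsilon/\sqrt T$ was stated in \cite{P} for estimates based on the total $p$-variation. We extend this rate to exponentially mixing fast processes for $p<2$, and show that the estimate with $p=2$, the only one that does not use $\epsilon$, diverges. We then construct an estimate that does not use $\epsilon$ and attains the minimax rate. With $n=T/\epsilon^2$, its mean square error is of order $1/n$, $(\log\log n)/n$ or $(\log n)^{1-2/d}/n$, according to whether the spectral dimension $d$ of the fast dynamics is below, equal to or above two. Reversibility is not required. For every integer $d$, we prove a matching lower bound.
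\end{abstract}

\bigskip
{\bf AMS subject classifications:} 62M05, 62M15, 62C20, 60J60.

\section{Introduction}

A quantity driven by fast fluctuations often looks like a Brownian motion on the time scale of interest. Its coarse-grained description then consists of one number, the effective diffusion coefficient $\sigma^2$. This number has to be recovered from paths of the multiscale system, which do not resemble Brownian paths at short times. The time $\epsilon^2$ at which the behavior changes is usually unknown, and so is the mechanism that produces the fluctuations. In ``equation-free'' computations the paths are also short, say of length $T=\epsilon^\alpha$ with $0<\alpha<2$. The effective sample size is $n=T/\epsilon^2$.

Papavasiliou \cite{P} proposed to use the total $p$-variation of the path instead of subsampling it as in \cite{PS}. The main theorem of \cite{P} concerns a multiscale Ornstein--Uhlenbeck (OU) process and states that the $L_2$-error is of order $n^{-1/2}=\epsilon^{(2-\alpha)/2}$. Manikas and Papavasiliou \cite{MP} sought the same order for general fast dynamics and gave numerical evidence for it. The best general rate that we know of is $\sqrt{(\log n)/n}$, obtained with flat-top lag windows \cite{PR,Pol}.

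Our main contribution is to determine the optimal rate and to attain it without knowledge of $\epsilon$. The rate depends on an exponent $d$ that describes the growth of the eigenvalues of the fast dynamics. An elliptic diffusion on the torus $\T^d$ has exponent $d$. The optimal $L_2$-error is of order $\sqrt{\Psi_d(n)/n}$, where
\begin{equation}\label{Psi}
\Psi_d(n)=\begin{cases}1,& d<2,\\ \log\log n,& d=2,\\ (\log n)^{1-2/d},& d>2\end{cases}
\end{equation}
for $n\ge16$, and $\Psi_d(n)=1$ for $n<16$. The upper bound holds for all $d>0$ and the lower bound for all integers $d\geq1$. Thus the order announced in \cite{P} is attainable for the OU process, and also for every smooth elliptic fast diffusion on the circle, by a single estimate with no tuning parameter. For $d\ge2$, no estimate attains that order uniformly. For every finite $d$, our rate is better than that of flat-top windows.

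Section \ref{review} describes the model and the earlier results. In section \ref{results}, we first determine what the total $p$-variation achieves for general fast dynamics. We then define the new estimates, bound their error, remove the dependence on $\epsilon$ and prove the lower bound.

\section{Diffusion estimation from multiscale data: A review}\label{review}

\subsection{The model and its limiting equation}

Let $Y$ be a time-homogeneous diffusion with invariant law $\pi$, and let $P_t=e^{-tA}$ be its strongly continuous contraction semigroup on the complex space $L^2(\pi)$. Write $L^2_0$ for the subspace of functions with mean zero. Given a real $f\in L^2_0$, we observe
\begin{equation}\label{model}
dX_t=\frac1\epsilon f(Y_{t/\epsilon^2})\,dt,\qquad X_0=0,\quad 0\le t\le T .
\end{equation}
The process $Y$ is not observed. We write $\|\cdot\|_q$ for the norms of $L^q(\pi)$ and $L^q({\mathbb P})$, and $|\cdot|_2$ for the $L^2$ norm of a function of time. Fix $M\ge1$.

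\begin{assumption}\label{mix}
$\|P_tg\|_2\le Me^{-t/M}\|g\|_2$ for all $g\in L^2_0$ and $t\ge0$.
\end{assumption}

Suppose that $Y$ is stationary, that $F$ depends on its path up to time $s$, and that $F'$ depends on its path after time $s+t$. The Markov property then gives
\begin{equation}\label{cov}
|{\rm Cov}(F,F')|\le Me^{-t/M}\|F\|_2\|F'\|_2 .
\end{equation}
Moreover, $f$ is in the range of $A$. By the functional central limit theorem \cite{Bh}, $(T^{-1/2}X_{Tt})_{t\le1}$ therefore converges in law to $\sigma W$ as $n\to\infty$, where $W$ is a Brownian motion and
\[
\sigma^2=2\int_0^\infty\rho(t)\,dt,\qquad \rho(t)=\langle P_{|t|}f,f\rangle .
\]

The next assumption introduces the spectral dimension $d>0$. We denote the trace norm by $\|\cdot\|_\tr$.

\begin{assumption}\label{dim}
(i) $\|f\|_1\ge1/M$ and $\|f\|_8\le M$. The law of $Y_1$ has a density with respect to $\pi$ that is bounded by $M$.

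(ii) There is a closed subspace $H\subset L^2_0$, containing $f$ and invariant under the semigroup, such that $\|P_t|_H\|_\tr\le Mt^{-d/2}$ for $0<t\le1$.
\end{assumption}

Let $\cM(d,M)$ be the class of models $(Y,f)$ that satisfy both assumptions. The following models belong to it for large $M$.
\begin{itemize}
\item The model of \cite{P}, where $dY=-Ydt+dW$, $f(y)=\sigma y$ and $Y_0$ is fixed. Here $H$ is spanned by $f$, and every $d>0$ is allowed.
\item Any smooth elliptic diffusion on $\T^d$, reversible or not, with any bounded centered $f\ne0$. Assumption \ref{mix} follows from the Poincar\'e inequality. The transition densities are ${\mathcal O}(t^{-d/2})$ for $t\le1$, and $\|P_t\|_\tr$ is at most the squared Hilbert--Schmidt norm of $P_{t/2}$. So we can take $H=L^2_0$.
\end{itemize}

\subsection{Earlier estimates}

The quadratic variation of $X$ vanishes, and the remedy of \cite{PS} is to compute it on a coarse grid. For the OU model, the best grid depends on $\epsilon$ and gives an $L_2$-error of order $n^{-1/3}$ \cite{P}. See \cite{AM,LSTW} for recent work on subsampling.

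The estimates of \cite{P} use the total $p$-variation
\[
D_p(X)_T=\sup_{0=t_0<\dots<t_k=T}\Big(\sum_i|X_{t_{i+1}}-X_{t_i}|^p\Big)^{1/p}.
\]
They are constant multiples of $D_p(X)_T^p/(\epsilon^{p-2}T)$. The main theorem of \cite{P} asserts that, for the OU model, they estimate $\sigma^p$ with mean square error $\sigma^{2p}E(p)/n$, with an explicit $E(p)$. Its proof assumes that adding points to a partition increases the sum. This fails for $p>1$, so we do not rely on that theorem or on its constants.

The extrema quadratic variation of \cite{MP} sums the squared increments between consecutive local extrema. The theorems there concern its bias, while its $L_2$-error is studied numerically. For two-scale Langevin equations, filtering the data gives asymptotically unbiased estimates that do not require $\epsilon$ \cite{GZ}.

Finally, $\sigma^2$ is the long-run variance of $f(Y)$. For exponentially decaying covariances, flat-top lag windows have mean square error ${\mathcal O}((\log n)/n)$ \cite{PR}. Politis \cite{Pol} chooses their width by locating the lag beyond which the empirical covariance is negligible. For reversible Markov chains, Berg and Song \cite{BS} obtain consistent estimates by representing the covariance as a mixture of exponentials.

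\section{The all-pass estimate}\label{results}

\subsection{What the total $p$-variation achieves}

For sums of independent variables, the $p$-th power of the total $p$-variation grows linearly if $p<2$ \cite{Q} and like $2\sigma^2n\log\log n$ if $p=2$ \cite{LL}. The same threshold decides when the rate of \cite{P} is valid.

\begin{theorem}\label{pvar}
Let $Y$ be stationary and satisfy Assumption \ref{mix}. Let $f\neq0$ belong to $L^q(\pi)$ for all $q<\infty$.

(a) For $1\le p<2$, there are $c_p,C\in(0,\infty)$, depending on $p$ and $(Y,f)$, such that
\[
\E\left(\frac{D_p(X)_T^p}{\epsilon^{p-2}T}-c_p\right)^2\le C\,\frac{\epsilon^2}T\qquad\text{for all }T\ge\epsilon^2 .
\]

(b) If $\sigma>0$, then $D_2(X)_T^2/T\to\infty$ in probability as $n\to\infty$.
\end{theorem}

\begin{proof}
(a) Extend $Y$ to negative times and put $S_t=\int_0^tf(Y_s)ds$. Let $V[a,b]$ be the $p$-th power of the total $p$-variation of $S$ on $[a,b]$. The ratio in the statement equals $V[0,n]/n$.

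We first record a moment bound, obtained by Gordin's martingale approximation. Let $\zeta_j$ be a fixed centered functional of $Y$ on $[j,j+1]$, with $\zeta_0\in L^q$ and $2\le q<\infty$. By Riesz--Thorin interpolation, $P_t$ decays exponentially on centered functions in $L^q$. Hence $u=\sum_{j\ge0}P_j\,\E[\zeta_0|Y_0=\cdot\,]$ is in $L^q$, and the variables $\zeta_j+u(Y_{j+1})-u(Y_j)$ are martingale differences. Burkholder's inequality gives
\begin{equation}\label{burk}
\Big\|\max_{k\le R}\big|\textstyle\sum_{0\le j<k}\zeta_j\big|\Big\|_q\le C_q\sqrt R .
\end{equation}

Put $\mu=\E|S_1|^p$. We have $\mu>0$, since otherwise $f(Y_t)$ would be $1$-periodic, contradicting the decay of $\rho$. For an integer $k$, set
\[
\Omega_k=\sup_{s\le k\le t}\Big(|S_t-S_s|^p-\sum_{[j,j+1]\subset[s,t]}|S_{j+1}-S_j|^p\Big).
\]
Given a partition, we lose at most $\Omega_k$ by inserting all the integers into the interval that contains $k$. Therefore
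\begin{equation}\label{defect}
0\le V[a,b]-V[a,k]-V[k,b]\le\Omega_k\qquad(a\le k\le b).
\end{equation}
We claim that $\Omega_0\in L^2$. The pairs with $t-s\le4$ contribute at most $(\int_{-4}^4|f(Y_s)|ds)^p$. For $R=4,8,16,\dots$, the pairs with $R\le t-s\le2R$ contribute at most $F_R-\mu R/2$, where
\[
F_R=\sup_{|s|,|t|\le 2R}|S_t-S_s|^p+\max_{-2R\le i\le l<2R}\Big|\sum_{j=i}^l\big(|S_{j+1}-S_j|^p-\mu\big)\Big| .
\]
The largest oscillation of $S$ over a unit interval in $[-2R,2R]$ is ${\mathcal O}(R^{1/q})$ in $L^q$. Together with (\ref{burk}), this gives $\|F_R\|_q\le C_qR^{p/2}$ for all $q\geq2$. Hence $\E(F_R-\mu R/2)_+^2\le C_qR^{2-q(1-p/2)}$. Taking $q$ large and summing over $R$ proves the claim.

For integers $m\geq0$, let $g_m(y)=\E[V[0,m]\,|\,Y_0=y]-\E V[0,m]$. Fix an integer $J$ with $Me^{-J/M}\le1/2$. Splitting at $J$ by (\ref{defect}) gives $\|g_m\|_2\le C+\frac12\|g_{m-J}\|_2$, so $\sup_m\|g_m\|_2<\infty$.

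Let $n$ be an integer and $1\le k\le n$. By (\ref{defect}), $V[0,n]-V[0,k-1]-V[k,n]$ is bounded in $L^2$. So the $k$-th increment of the martingale $\E[V[0,n]\,|\,Y_s,\,0\le s\le k]$ differs from $g_{n-k}(Y_k)-P_1g_{n-k}(Y_{k-1})$ by a term bounded in $L^2$. All the increments are thus bounded in $L^2$, as is $g_n(Y_0)$, and ${\rm Var}\,V[0,n]\le Cn$.

By (\ref{defect}) again, $\E V[0,n]$ is superadditive and $\E V[0,n]+\E\Omega_0$ is subadditive. Hence $|\E V[0,n]-c_pn|\le\E\Omega_0$ for some finite $c_p\ge\mu$. This proves (a) for integer $n$. The general case follows by splitting at $\lfloor n\rfloor$.

(b) For every $K$, the set $\{x:D_2(x)_1>K\}$ is open in $C[0,1]$. It contains $\sigma W$ almost surely, because Brownian motion has infinite total $2$-variation (see \cite{Tay}). The claim follows from the convergence in law to $\sigma W$ and the portmanteau theorem.
\end{proof}

For the OU model, $c_p$ is proportional to $\sigma^p$, so (a) gives the rate of \cite{P} for $p<2$. These estimates need $\epsilon$, however, and for general models $c_p$ is not determined by $\sigma$. By (b), the estimate that does not need $\epsilon$ is inconsistent. We now construct a replacement.

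\subsection{The all-pass estimates}

A lag window of width $\tau$ has variance of order $\tau/n$. Its bias is small only if the velocity is almost uncorrelated with a copy of itself delayed by $\tau$, which requires $\tau$ of order $\log n$. We replace the delay by an all-pass filter, which can cancel the slowly decaying modes exactly. The resulting windows are reproducing kernels associated with Blaschke products, familiar from system identification \cite{HVW}. The role of the sum $\sum1/\lambda_k$ below is familiar from M\"untz's theorem \cite{BE}. Our rule for selecting the filter extends the idea of \cite{Pol}.

A \emph{filter} is a function
\begin{equation}\label{filter}
B(z)=e^{-\tau z}\prod_{k=1}^K\frac{\lambda_k-z}{\bar\lambda_k+z}\cdot\frac{\bar\lambda_k-z}{\lambda_k+z},\qquad \tau\ge0,\quad K\ge0,\quad\re\lambda_k>0 .
\end{equation}
Its \emph{length} is $G(B)=\tau+4\sum_k1/\re\lambda_k$. We have $B(0)=1$ and $|B(i\omega)|=1$ for real $\omega$. Since $(\lambda-z)/(\lambda+z)$ is the Laplace transform of $2\lambda e^{-\lambda t}dt-\delta_0$, the filter $B$ is the Laplace transform of a finite real signed measure $\nu_B$ on $[0,\infty)$. For $t\ge0$, set
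\[
w_B(t)=\nu_B((t,\infty)),\qquad \cR_B\phi(t)=\int\phi(t+s)\,\nu_B(ds),\qquad |\phi|_*^2=\int_0^\infty\frac{\phi(t)^2}{1+t^2}\,dt .
\]
Let ${\mathcal B}$ be the set of filters with $\tau\in{\mathbb Q}$ and $\lambda_k\in{\mathbb Q}+i{\mathbb Q}$, listed in a fixed order. The estimate is computed in four steps.

\begin{itemize}
\item[0.] Let $D=\frac6T\int_{T/2}^{2T/3}|\dot X_t|\,dt$. If $D=0$, return $0$. Otherwise, let $\hat\epsilon$ be the integer power of $2$ in $(1/(2D),1/D]$. Put $N=T/\hat\epsilon^2$, $L=N/6$ and $v_s=\hat\epsilon\dot X_{\hat\epsilon^2s}$.
\item[1.] For $0\le t\le L$, compute
\[
\hat\rho_1(t)=\frac1L\int_L^{2L}v_sv_{s+t}\,ds,\qquad\hat\rho_2(t)=\frac1L\int_{4L}^{5L}v_sv_{s+t}\,ds .
\]
Set both equal to zero for $t>L$.
\item[2.] Given $m_0\ge1$, let $\hat m$ be the least integer $m\ge m_0$ for which some $B\in{\mathcal B}$ satisfies
\begin{equation}\label{test}
G(B)\le m\quad\text{and}\quad|\cR_B\hat\rho_1|_*\le m^2/\sqrt N .
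\end{equation}
Let $\hat B$ be the first such filter. (For $m>L$, the filter $e^{-mz}$ qualifies.)
\item[3.] Let $\hat w=w_{B'}$ with $B'(z)=e^{-\hat mz}\hat B(z)$. The estimate $\hat\sigma^2$ is the point of $[0,\sqrt N]$ closest to
\[
\tilde\sigma^2=2\int_0^L\hat w(t)\hat\rho_2(t)\,dt .
\]
\end{itemize}

The following is our main result.

\begin{theorem}\label{main}
Let $n=T/\epsilon^2$ and let $\Psi_d$ be given by (\ref{Psi}).

(a) For every $d>0$ and $M\ge1$, there are $C_0$, $C$ and $n_0$ such that the estimate with $m_0=C_0\Psi_d(N)$ satisfies
\[
\sup_{\cM(d,M)}\E\left(\hat\sigma^2-\sigma^2\right)^2\le C\,\frac{\Psi_d(n)}n\qquad\text{for }n\ge n_0 .
\]
If $d<2$, or if the supremum is restricted to reversible $Y$, the same bound holds with $m_0=1$. The estimate then depends on the data alone.

(b) For every integer $d\ge1$, there are $M_d$, $c>0$ and $n_0$ such that, for $M\ge M_d$ and $n\ge n_0$,
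\[
\inf_{\check\sigma^2}\ \sup_{\cM(d,M)}\E\left(\check\sigma^2-\sigma^2\right)^2\ge c\,\frac{\Psi_d(n)}n .
\]
The infimum is over all measurable functions of $(X_t)_{t\le T}$ and $\epsilon$. The bound still holds if $Y$ is restricted to smooth, uniformly elliptic, stationary and reversible diffusions on ${\mathbb R}\times\T^d$.
\end{theorem}

In particular, for $d<2$ and $T=\epsilon^\alpha$ with $\alpha<2$, the $L_2$-error is ${\mathcal O}(\epsilon^{(2-\alpha)/2})$. The models used for (b) have spectral dimension $d$ but $d+1$ coordinates. Thus optimality refers to the class $\cM(d,M)$; for $d\geq2$ we do not claim it for the subclass of diffusions on $\T^d$. Nor do we address the computational cost of step 2.

\subsection{The $L_2$-error when the scale is known}\label{known}

In this subsection the model belongs to $\cM(d,M)$, $Y$ is stationary, and we use $\epsilon$ in place of $\hat\epsilon$. Thus $N=n$, which we take to be at least $16$, and $v_s=f(Y_s)$. Constants depend only on $d$ and $M$. We need four lemmas.

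\begin{lemma}\label{basic}
For every filter $B$ and every $\phi\in L^1\cap L^2(0,\infty)$,
\begin{gather*}
|w_B|_2^2\le2G(B),\qquad|\cR_B\phi|_*\le(1+G(B))|\phi|_*,\\
\int_0^\infty\phi=\int_0^\infty w_B\phi+\int_0^\infty\cR_B\phi .
\end{gather*}
\end{lemma}

\begin{proof}
Write $G=G(B)$. On the imaginary axis, each fraction in (\ref{filter}) has modulus one and a derivative of modulus at most $2/\re\lambda_k$. Hence $|\frac d{d\omega}B(i\omega)|\le G$. The Laplace transform of $w_B$ is $(1-B(z))/z$, so Plancherel's theorem gives
\[
|w_B|_2^2\le\frac1{2\pi}\int\min(G^2,4/\omega^2)\,d\omega=4G/\pi .
\]
The adjoint of $\cR_B$ is $\psi\mapsto\nu_B*\psi$, and the norm dual to $|\cdot|_*$ is $(|\psi|_2^2+|t\psi|_2^2)^{1/2}$. By Plancherel's theorem, $|\nu_B*\psi|_2=|\psi|_2$ and $|t(\nu_B*\psi)|_2\le|t\psi|_2+G|\psi|_2$. This proves the second claim. The third follows from Fubini's theorem, since $\nu_B([0,t])=1-w_B(t)$.
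\end{proof}

\begin{lemma}\label{noise}
Let $e_i=\hat\rho_i-\rho$ on $[0,L]$, for $i=1,2$. For $t\le L$ and deterministic $w$,
\[
\E e_i(t)^2\le\frac Cn,\qquad \E e_i(t)^4\le C,\qquad\E\Big(\int_0^Lwe_i\Big)^2\le\frac{C|w|_2^2}n .
\]
Also, $\E\big(L^{-1}\int_0^L|v_s|ds-\|f\|_1\big)^4\le C/n^2$.
\end{lemma}

\begin{proof}
Take four times whose range has length $\ell$, and split them at the largest gap, which is at least $\ell/3$. The fourth cumulant of $v$ at these times is the covariance of the products on the two sides, minus products of two covariances of which at least one crosses the gap. By (\ref{cov}), it is ${\mathcal O}(e^{-\ell/(3M)})$. Now
\begin{multline*}
{\rm Cov}(v_0v_t,v_uv_{u+t'})=\rho(u)\rho(u+t'-t)+\rho(u+t')\rho(u-t)\\+{\rm cum}(v_0,v_t,v_u,v_{u+t'}).
\end{multline*}
For these four times, $\ell\ge\max(t,t',|u|)$. Integrating over $u$ therefore gives $|\E e_i(t)e_i(t')|\le Ce^{-c|t-t'|}/n$. This proves the first bound and, by Young's inequality, the third. The second follows from $\|f\|_8\le M$. The last follows from the covariance and cumulant bounds applied to $|f|-\|f\|_1$.
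\end{proof}

Set $B(A)=\int P_s\,\nu_B(ds)$. This operator is a product of $P_\tau$ and Cayley transforms $(\lambda-A)(\bar\lambda+A)^{-1}$, which are contractions because $\re\langle Ag,g\rangle\ge0$. Thus
\begin{equation}\label{BA}
\|B(A)\|\le1,\qquad\cR_B\rho(t)=\langle P_tB(A)f,f\rangle .
\end{equation}
We next show that some short filter almost annihilates $f$.

\begin{lemma}\label{oracle}
There is $B_*\in{\mathcal B}$, with $\re\lambda_k\ge1/(2M)$ for all $k$, such that
\[
G_*:=G(B_*)\le C_1\Psi_d(n)\quad\text{and}\quad\|B_*(A)f\|_2\le1/n ,
\]
where $C_1=C_1(d,M)\geq1$.
\end{lemma}

\begin{proof}
We use three facts about a trace class operator $Q$ with eigenvalues $\mu_k$ \cite[Chapters II, IV and Theorem V.5.1]{GK}:
\begin{gather*}
\sum|\mu_k|\le\|Q\|_\tr,\qquad\det(I-zQ)=\prod(1-z\mu_k),\\
\|\det(I-zQ)\,(I-zQ)^{-1}\|\le e^{|z|\|Q\|_\tr}.
\end{gather*}
Let $\Lambda=(\log n)^{2/d}$. The operator $P_{1/\Lambda}|_H$ has trace norm at most $M\log n$. Its Riesz projection for the eigenvalues of modulus at least $1/e$ commutes with the semigroup. It gives a direct sum $H=H_1\oplus H_2$ of closed invariant subspaces, with $H_1$ finite dimensional.

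Let $\lambda_1,\dots,\lambda_K$ be the eigenvalues of $A$ on $H_1$, with algebraic multiplicity. Then $1/M\le\re\lambda_k\le\Lambda$. For $x\ge1$,
\[
\#\{k:\re\lambda_k\le x\}\le e\sum_ke^{-\re\lambda_k/x}\le eMx^{d/2}.
\]
Summing over dyadic ranges, we obtain
\[
\sum_k\frac1{\re\lambda_k}\le C\sum_{1\le2^i\le2\Lambda}2^{i(d/2-1)}\le C\Psi_d(n).
\]
Let $B_0$ be the filter with these $\lambda_k$ and $\tau=0$. By the Cayley--Hamilton theorem, $B_0(A)$ vanishes on $H_1$. Hence $B_0(A)f\in H_2$, and its norm is at most $M$ by (\ref{BA}).

The operator $Q=P_{1/\Lambda}|_{H_2}$ has spectral radius at most $1/e$ and trace norm at most $M\log n$. Since $1-x\ge e^{-2x}$ on $[0,2/e]$, we have $|\det(I-zQ)|\ge n^{-4M}$ for $|z|\le2$. So $\|(I-zQ)^{-1}\|\le n^{6M}$ on this disc, and Cauchy's estimate gives $\|Q^j\|\le2^{-j}n^{6M}$.

Choose $j\le C\log n$ with $M\|Q^j\|\le1/(2n)$, and let $\tau=j/\Lambda$. Then $\tau\le C(\log n)^{1-2/d}\le C\Psi_d(n)$ and $\|P_\tau B_0(A)f\|_2\le1/(2n)$. Finally, $B(A)f$ and $G(B)$ are continuous in the parameters of $B$, so we can move these to nearby rational values.
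\end{proof}

The selected filter $\hat B$ need not be close to $B_*$. However, the existence of $B_*$ forces the residual of \emph{every} filter to decay exponentially, relative to its own size, after time $3G_*$. This is an inequality of Remez type (compare \cite{BE}).

\begin{lemma}\label{decay}
Let $\beta=1/(4M)$. For every filter $B$ and every $m\ge0$, the function $r=\cR_B\rho$ satisfies
\[
\Big|\int_m^\infty r\Big|\le Ce^{\beta(3G_*-m)}\left(|r|_*+\frac1n\right).
\]
If $Y$ is reversible, this holds with $0$ in place of $G_*$.
\end{lemma}

\begin{proof}
Extend $r$ by zero to $t<0$. By (\ref{BA}) and Assumption \ref{mix}, $|e^{\beta t}r|_2<\infty$. Put $\nu=\nu_{B_*}$ and $u(t)=\int r(t+s)\nu(ds)$ for $t\in{\mathbb R}$. The Fourier transform of $u$ is that of $r$ times $\overline{B_*(i\omega)}$. Hence $|u|_2=|r|_2$ and $r=\nu*u$. For $t\ge0$,
\[
|u(t)|=|\langle P_tB(A)B_*(A)f,f\rangle|\le M^2e^{-t/M}/n .
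\]
Treating negative and positive times separately, we get $|e^{\beta t}u|_2\le|r|_2+C/n$.

The function $e^{\beta t}r$ is the convolution of $e^{\beta t}u$ with the finite measure $e^{\beta s}\nu(ds)$, whose Fourier transform is $B_*(-\beta+i\omega)$. Since $\re\lambda_k\ge2\beta$,
\[
|B_*(-\beta+i\omega)|\le e^{\beta\tau}\prod_k\Big(\frac{\re\lambda_k+\beta}{\re\lambda_k-\beta}\Big)^2\le e^{\beta\tau}\prod_k\Big(1+\frac{4\beta}{\re\lambda_k}\Big)^2\le e^{2\beta G_*}.
\]
It follows that, for any $t_0>0$,
\begin{align*}
|e^{\beta t}r|_2&\le e^{2\beta G_*}\big(|r|_2+C/n\big)\\
&\le e^{2\beta G_*}\big((1+t_0)|r|_*+e^{-\beta t_0}|e^{\beta t}r|_2+C/n\big).
\end{align*}
For $t_0=2G_*+1/\beta$, the middle term has coefficient $1/e$ and can be absorbed on the left. Thus $|e^{\beta t}r|_2\le Ce^{3\beta G_*}(|r|_*+1/n)$, and the Cauchy--Schwarz inequality gives the claim.

If $Y$ is reversible, then $r(t)=\int B(\lambda)e^{-\lambda t}\mu_f(d\lambda)$, where the spectral measure $\mu_f$ of $f$ is supported in $[1/M,\infty)$. By (\ref{filter}), $B(\lambda)\ge0$ for $\lambda>0$. Hence $0\le r(t+s)\le e^{-t/M}r(s)$, and $\int_m^\infty r\le Ce^{-m/M}\int_0^1r\le Ce^{-m/M}|r|_*$.
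\end{proof}

We can now bound the error. Suppose that $m_0=6C_1\Psi_d(n)$, or else that $m_0=1$ and either $d<2$ or $Y$ is reversible. Let
\[
\xi=1+\sqrt n\,|\hat\rho_1-\rho|_* .
\]
By Lemma \ref{noise} and the decay of $\rho$ beyond $L$, we have $\E\xi^2\le C$. For $m\ge\max(1,G_*)$, Lemmas \ref{basic} and \ref{oracle} give $|\cR_{B_*}\hat\rho_1|_*\le Cm\xi/\sqrt n$. So $B_*$ satisfies (\ref{test}) as soon as we also have $m\ge C\xi$. Therefore
\begin{equation}\label{mhat}
\hat m\le m_0+G_*+C\xi,\qquad\E\hat m^2\le C\Psi_d(n)^2,\qquad|\hat w|_2^2\le4\hat m .
\end{equation}
Let $r=\cR_{\hat B}\rho$. Since $\cR_{B'}\rho(t)=r(t+\hat m)$, the identity in Lemma \ref{basic} gives
\begin{equation}\label{split}
\frac{\tilde\sigma^2-\sigma^2}2=\int_0^L\hat we_2-\int_L^\infty\hat w\rho-\int_{\hat m}^\infty r .
\end{equation}

We begin with the last term. By (\ref{test}) and Lemma \ref{basic},
\[
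|r|_*\le(\hat m^2+2\hat m\xi)/\sqrt n\le3\hat m^2\xi/\sqrt n .
\]
The exponential factor in Lemma \ref{decay} is at most $Ce^{-\beta\hat m/2}$ in each of our three cases. Indeed, $\hat m\ge6G_*$ in the first, $G_*\le C_1$ in the second, and $G_*$ is absent in the third. Hence
\[
\Big|\int_{\hat m}^\infty r\Big|\le C\hat m^2e^{-\beta\hat m/2}\,\xi/\sqrt n\le C\xi/\sqrt n .
\]

The middle term of (\ref{split}) is at most $C\sqrt{\hat m}\,e^{-L/M}$ in absolute value.

For the first term, note that $\hat w$ depends on $v$ in $[L,3L]$ and $e_2$ depends on $v$ in $[4L,6L]$. Apply (\ref{cov}) to $\hat w(t)\hat w(t')$ and $e_2(t)e_2(t')$, and integrate over $[0,L]^2$. By Lemma \ref{noise} and the Cauchy--Schwarz inequality,
\begin{align*}
\E\Big(\int_0^L\hat we_2\Big)^2&\le\iint\E[\hat w(t)\hat w(t')]\,\E[e_2(t)e_2(t')]\,dt\,dt'+CLe^{-L/M}\big(\E|\hat w|_2^4\big)^{1/2}\\
&\le\frac Cn\big(\E|\hat w|_2^4\big)^{1/2}.
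\end{align*}
Combining the three bounds with (\ref{mhat}), we obtain
\begin{equation}\label{knownbound}
\E\left(\tilde\sigma^2-\sigma^2\right)^2\le C\Psi_d(n)/n .
\end{equation}

\subsection{Estimating the scale of the fast dynamics}

We now prove Theorem \ref{main}(a). The estimate uses only $\dot X$ on $[T/6,T]$, so for $n\ge6$ it is a function of $(Y_s)_{s\ge1}$. By Assumption \ref{dim}(i), its mean square error is at most $M$ times that for stationary $Y$. We may therefore assume stationarity.

Step 0 only has to find $\epsilon$ up to a constant factor. We have $\epsilon D=\frac6n\int_{n/2}^{2n/3}|f(Y_s)|ds$. Put $\zeta=\epsilon D-\|f\|_1$, so that $\E\zeta^4\le C/n^2$ by Lemma \ref{noise}. On the event $|\zeta|>1/(2M)$, we use $N\le4n(\epsilon D)^2$ to get
\[
(\hat\sigma^2-\sigma^2)^2\le4n(\epsilon D)^2+\sigma^4\le Cn\zeta^4 .
\]
This event contributes at most $C/n$ to the mean square error.

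On its complement, $\hat\epsilon/\epsilon\in[1/(4M),2M]$. Since $\hat\epsilon$ is a power of $2$, this ratio takes one of a bounded number of deterministic values $b$. If we run the procedure with $b\epsilon$ in place of $\hat\epsilon$, then $v_s=bf(Y_{b^2s})$ and $N=n/b^2$. The model $((Y_{b^2s})_s,bf)$ has the same $\sigma^2$ and belongs to $\cM(d,M')$, where $M'$ depends only on $d$ and $M$. So (\ref{knownbound}) applies to it, with $C_0=6C_1(d,M')$, or with $m_0=1$ in the cases stated. For large $n$ we have $\sigma^2\le\sqrt N$, so the projection in step 3 does not increase the error. Summing over the values of $b$ completes the proof. \qed

\subsection{Optimality of the rate}

To prove Theorem \ref{main}(b), we perturb the OU model by a weak signal carried by a hidden Brownian motion on $\T^d=({\mathbb R}/2\pi{\mathbb Z})^d$. Integrals over $\T^d$ are taken with respect to the uniform law, and constants now depend only on $d$. For $a\in[2,3]^d$, let
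\[
\Delta_a=\sum_ia_i\partial_i^2,\qquad\Gamma(\phi,\phi')=\sum_ia_i\,\partial_i\phi\,\partial_i\phi',\qquad\lambda(k)=\sum_ia_ik_i^2 .
\]
We first find many well separated eigenvalues $\lambda(k)$ of $-\Delta_a$.

\begin{lemma}\label{freq}
For large $n$, there are $a\in[2,3]^d$ and vectors $k^1,\dots,k^K$, with positive integer entries of size ${\mathcal O}(\log n)$, such that the numbers $\lambda_j=\lambda(k^j)$ are distinct and
\[
G:=\sum_j\frac2{\lambda_j}\ge c\Psi_d(n),\qquad|\alpha_j|\le n^{1/20},\quad\text{where }\alpha_j:=2\prod_{l\ne j}\frac{\lambda_l+\lambda_j}{\lambda_l-\lambda_j}.
\]
\end{lemma}

\begin{proof}
For $d=1$, take $K=1$, $k^1=1$ and $a=2$. For $d\ge2$, let $R=\lfloor(c_1\log n)^{1/d}\rfloor$ and $\delta=c_0R^{2-d}$, where $c_0,c_1\in(0,1)$ will be chosen small. Let
\[
{\mathcal K}=\{k\in{\mathbb Z}^d:1\le k_1\le R,\ k_1\le k_i<2k_1\text{ for all }i\}.
\]
On this set, $2dk_1^2\le\lambda(k)\le12dk_1^2$. Call $k\in{\mathcal K}$ isolated if $|\lambda(k)-\lambda(k')|>\delta$ for all other $k'\in{\mathcal K}$.

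Choose $a$ uniformly at random and fix $k$. The inequality $|\lambda(k)-\lambda(k')|\le\delta$ requires $k_1'\le3k_1$, and hence $l:=\max_i|k_i-k_i'|\le6k_1$. For some $i$ we have $|k_i^2-k_i'^2|\ge lk_1$. Conditioning on all coordinates of $a$ except $a_i$, we see that the inequality has probability at most $2\delta/(lk_1)$. Thus $k$ fails to be isolated with probability at most
\[
C\sum_{l\le6k_1}l^{d-1}\frac{\delta}{lk_1}\le C\delta R^{d-2}\le\frac12
\]
if $c_0$ is small. So for some $a$, the sum of $k_1^{-2}$ over the isolated $k$ is at least $\frac12\sum_{l\le R}l^{d-3}$. We take these vectors as the $k^j$, ordered so that $\lambda_j$ increases. Then $G\ge c\log R$ for $d=2$ and $G\ge cR^{d-2}$ for $d\ge3$, as required.

Finally, $|\lambda_l-\lambda_j|\ge\delta|l-j|$. With $x=24dR^2/\delta=24dR^d/c_0$, this gives
\[
|\alpha_j|\le2\,\frac{x^{j-1}}{(j-1)!}\,\frac{x^{K-j}}{(K-j)!}\le2e^{2x},
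\]
which is at most $n^{1/20}$ if $c_1$ is small.
\end{proof}

By partial fractions, $w(t)=\sum_j\alpha_je^{-\lambda_jt}$ has Laplace transform
\[
\frac1z\Big(1-\prod_j\frac{\lambda_j-z}{\lambda_j+z}\Big).
\]
This equals $G$ at $z=0$ and $1/\lambda_j$ at $z=\lambda_j$. Hence
\begin{equation}\label{wG}
\int_0^\infty w=G,\qquad|w|_2^2=\sum_j\frac{\alpha_j}{\lambda_j}=\int_0^\infty w=G .
\end{equation}
Let $\eta=n^{-1/5}$. We write $x\lesssim y$ when $x\le C(\log n)^Cy$. Noting that $\lambda_j\ge2$, define
\[
q_j=\frac{\alpha_j}{(1-\lambda_j^2)\sqrt{nG}},\qquad h_j^\pm=\sqrt{\max(\pm q_j,0)},
\]
and $\psi_\pm(t)=\sum_j(h^\pm_j)^2(1-\lambda_j^2)e^{-\lambda_jt}$. For large $n$ we have $h_j^\pm\le\eta$. Also,
\begin{equation}\label{psi}
\psi_+-\psi_-=w/\sqrt{nG}.
\end{equation}

\medskip\noindent{\it The two models.}
We construct one model for each sign, and omit the sign from the notation. Let $\phi_j(\theta)=\sqrt2\cos(k^j\cdot\theta)$. These functions are orthonormal. Set
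\[
h=\sum_jh_j\phi_j,\quad\kappa=1-\Gamma(h,h),\quad\bar\kappa=\int\kappa=1-\sum_j\lambda_jh_j^2,\quad\chi=1-\frac\kappa{\bar\kappa}.
\]
Then $\int\chi=0$, $\|\chi\|_\infty\lesssim\eta^2$, and $1/2\le\kappa\le1$ for large $n$. Let $f(z,\theta)=z+h(\theta)$, and let $Y=(Z,\Theta)$ be the stationary solution of
\[
dZ=-(1-\chi(\Theta))Z\,dt+\sqrt{2\kappa(\Theta)}\,dW^0,\qquad d\Theta^i=\sqrt{2a_i}\,dW^i,
\]
where $W^0,\dots,W^d$ are independent Brownian motions.

The process $Y$ is reversible with respect to the product $\pi$ of ${\mathcal N}(0,\bar\kappa)$ and the uniform law. Its Dirichlet form dominates $\frac12\int|\nabla g|^2d\pi$, so its spectral gap is at least $1/2$. The space
\[
H=\Big\{g_0(\theta)+zg_1(\theta):\ g_0,g_1\in L^2(\T^d),\ \int g_0=0\Big\}
\]
contains $f$ and is invariant. The operator $A$ acts as $-\Delta_a$ on $g_0$ and as $1-\chi-\Delta_a$ on $g_1$. By the min-max principle, $\|P_t|_H\|_\tr\le2\,\tr\,e^{t\Delta_a}\le Ct^{-d/2}$ for $t\le1$. Both models therefore belong to $\cM(d,M_d)$, with $M_d$ independent of $n$.

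Since $(1-\Delta_a)^{-1}1=1$ and $\int\chi=0$, the Neumann series gives
\begin{align*}
\sigma^2=2\langle A^{-1}f,f\rangle&=2\bar\kappa\int(1-\Delta_a-\chi)^{-1}1+2\sum_j\frac{h_j^2}{\lambda_j}\\
&=2+2\int_0^\infty\psi+{\mathcal O}(\|\chi\|_\infty^2).
\end{align*}
By (\ref{wG}) and (\ref{psi}), it follows that
\begin{equation}\label{gap}
\sigma_+^2-\sigma_-^2=2\sqrt{G/n}+o(n^{-1/2}).
\end{equation}

\medskip\noindent{\it The law of the data.}
Observing $X$ is equivalent to observing $U=Z+h(\Theta)$ on $[0,n]$. We chose $\kappa$ so that the quadratic variation of $U$ reveals nothing about $\Theta$. Indeed, It\^o's formula gives
\[
dU=(-U+b)\,dt+\sqrt2\,dW,\qquad b=g(\Theta)+\chi(\Theta)Z,
\]
where $W$ is a Brownian motion and $g=h+\Delta_ah=\sum_jh_j(1-\lambda_j)\phi_j$.

From now on, a hat denotes conditional expectation given $(U_s)_{s\le t}$. Then $dU=(-U+\hat b)dt+\sqrt2\,dI$, where the innovation $I$ is a Brownian motion in the filtration of $U$. If $\Delta_a\phi=-\lambda\phi$, the filtering equation with correlated noise \cite[Theorem 8.1]{LS} for $\phi(\Theta_t)$ reads
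\begin{equation}\label{FKK}
d\hat\phi=-\lambda\hat\phi\,dt+\frac1{\sqrt2}J^\phi\,dI,\qquad J^\phi=\widehat{\phi b}-\hat\phi\,\hat b+2\widehat{\Gamma(\phi,h)} .
\end{equation}
Let $\phi$ be a sine or cosine with a nonzero frequency of size ${\mathcal O}(\log n)$. Then $\lambda\ge2$ and $\|J^\phi_t\|_4\lesssim\eta$. Solving (\ref{FKK}) by variation of constants and using the Burkholder--Davis--Gundy inequality, we get $\|\hat\phi_t\|_4\lesssim\eta_t$, where $\eta_t:=\eta+e^{-t}$. Consequently, every trigonometric polynomial $\phi$ of degree ${\mathcal O}(\log n)$ satisfies
\begin{equation}\label{first}
\Big\|\hat\phi_t-\int\phi\Big\|_4\lesssim\|\phi\|_\infty\,\eta_t .
\end{equation}

We insert this bound back into (\ref{FKK}). The polynomial $\phi_jg+2\Gamma(\phi_j,h)$ has supremum norm $\lesssim\eta$, and its mean is $h_j(1-\lambda_j)+2\lambda_jh_j=h_j(1+\lambda_j)$. The remaining terms of $J^{\phi_j}$ are $\widehat{\phi_j\chi Z}$ and $-\hat\phi_j\hat b$, whose $L^2$ norms are $\lesssim\eta\eta_t$. Hence $\|J_t^{\phi_j}-h_j(1+\lambda_j)\|_2\lesssim\eta\eta_t$, and the It\^o isometry gives
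\[
\Big\|\hat\phi_{j,t}-\frac{h_j(1+\lambda_j)}{\sqrt2}\int_0^te^{-\lambda_j(t-s)}dI_s\Big\|_2\lesssim\eta^2+e^{-t}.
\]
Multiply by $h_j(1-\lambda_j)$ and sum over $j$ to obtain an expansion of $\hat g_t$. The other part of $\hat b$ is $\widehat{\chi Z}=\hat\chi U-\widehat{\chi h}$, whose $L^2$ norm is $\lesssim\eta^2\eta_t$ by (\ref{first}). Altogether,
\begin{equation}\label{drift}
\Big\|\hat b_t-\frac1{\sqrt2}\int_0^t\psi(t-s)\,dI_s\Big\|_2\lesssim\eta^3+\eta e^{-t}.
\end{equation}

\medskip\noindent{\it Comparing the two laws.}
In both models, apply the same transformation to the data:
\begin{gather*}
O_t=U_t-U_0+\int_0^tU_s\,ds,\qquad\ell_t=\frac12\int_0^t\psi_-(t-s)\,dO_s,\\
\tilde W_t=\frac1{\sqrt2}\Big(O_t-\int_0^t\ell_s\,ds\Big).
\end{gather*}
The map $U\mapsto(U_0,\tilde W)$ is inverted by solving two linear Volterra equations, so it preserves total variation distances. Since $dO=\hat b\,dt+\sqrt2\,dI$, we have
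\[
\tilde W_t=I_t+\frac1{\sqrt2}\int_0^t(\hat b_s-\ell_s)\,ds .
\]
The relative entropy of a Brownian motion with adapted drift $u$, with respect to Wiener measure, is at most $\frac12\E\int u_t^2dt$ (F\"ollmer's inequality, see \cite{Le}). We apply this conditionally on $U_0$. The law of $U_0$ is a mixture of the laws ${\mathcal N}(h(\theta),\bar\kappa)$, so by convexity its entropy relative to ${\mathcal N}(0,1)$ is $o(1)$. Let $\Pi$ be the product of ${\mathcal N}(0,1)$ and Wiener measure. The entropy of $(U_0,\tilde W)$ relative to $\Pi$ is then at most
\begin{equation}\label{KL}
o(1)+\frac14\int_0^n\E(\hat b_t-\ell_t)^2dt .
\end{equation}

We have $\|\int_0^t\psi_-(t-s)\hat b_s\,ds\|_2\lesssim\eta^3$. So by (\ref{drift}),
\[
\Big\|\hat b_t-\ell_t-\frac1{\sqrt2}\int_0^t(\psi_\pm-\psi_-)(t-s)\,dI_s\Big\|_2\lesssim\eta^3+\eta e^{-t}.
\]
The square of this remainder has integral $\lesssim n\eta^6+\eta^2\le2n^{-1/5}$ over $[0,n]$, which is $o(1)$. Thus (\ref{KL}) is $o(1)$ in the model with the minus sign. In the model with the plus sign, by (\ref{wG}) and (\ref{psi}), it is at most $\frac n8|\psi_+-\psi_-|_2^2+o(1)=\frac18+o(1)$.

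By Pinsker's inequality, the two laws of $(U_0,\tilde W)$ are within total variation distance $o(1)$ and $\frac14+o(1)$ of $\Pi$. The laws ${\mathbb P}_\pm$ of the data are therefore within distance $1/2$ of each other for large $n$. Le Cam's two-point argument and (\ref{gap}) now give, for any estimate $\check\sigma^2$,
\[
\sum_\pm\E_\pm(\check\sigma^2-\sigma_\pm^2)^2\ge\frac{(\sigma_+^2-\sigma_-^2)^2}2\int\min(d{\mathbb P}_+,d{\mathbb P}_-)\ge\frac{G}{2n}\ge c\,\frac{\Psi_d(n)}n .
\]
This proves Theorem \ref{main}(b). \qed

\begin{thebibliography}{99}

\bibitem{AM}
P.R. Alonso-Martin. Statistical inference for homogenization limits driven by Wiener or Hermite processes. arXiv:2604.27242, 2026.

\bibitem{BS}
S. Berg and H. Song. Efficient shape-constrained inference for the autocovariance sequence from a reversible Markov chain. arXiv:2207.12705, 2022.

\bibitem{Bh}
R.N. Bhattacharya. On the functional central limit theorem and the law of the iterated logarithm for Markov processes. {\it Z. Wahrsch. Verw. Gebiete} 60, pp. 185--201, 1982.

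\bibitem{BE}
P. Borwein and T. Erd\'elyi. {\it Polynomials and Polynomial Inequalities}. Springer, New York, 1995.

\bibitem{GZ}
G. Garegnani and A. Zanoni. Robust estimation of effective diffusions from multiscale data. arXiv:2109.03132, 2021.

\bibitem{GK}
I.C. Gohberg and M.G. Krein. {\it Introduction to the Theory of Linear Nonselfadjoint Operators}. AMS, Providence, 1969.

\bibitem{HVW}
P.S.C. Heuberger, P.M.J. Van den Hof and B. Wahlberg (eds.). {\it Modelling and Identification with Rational Orthogonal Basis Functions}. Springer, London, 2005.

\bibitem{Le}
J. Lehec. Representation formula for the entropy and functional inequalities. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 49, pp. 885--899, 2013.

\bibitem{LL}
A. Lewko and M. Lewko. An exact asymptotic for the square variation of partial sum processes. arXiv:1106.0783, 2011.

\bibitem{LSTW}
F. Lindner, A. Schmei{\ss}er, F. Trolldenier and R. Wegener. Data-driven subsampling rates for diffusion parameter estimation of SDEs. arXiv:2606.13615, 2026.

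\bibitem{LS}
R.S. Liptser and A.N. Shiryaev. {\it Statistics of Random Processes I}, 2nd edition. Springer, Berlin, 2001.

\bibitem{MP}
T. Manikas and A. Papavasiliou. Diffusion parameter estimation for the homogenized equation. arXiv:1807.00915, 2018.

\bibitem{P}
A. Papavasiliou. Coarse-grained modeling of multiscale diffusions: the $p$-variation estimates. arXiv:1002.3241, 2010.

\bibitem{PS}
G.A. Pavliotis and A.M. Stuart. Parameter estimation for multiscale diffusions. {\it J. Stat. Phys.} 127, pp. 741--781, 2007.

\bibitem{Pol}
D.N. Politis. Adaptive bandwidth choice. {\it J. Nonparametr. Stat.} 15, pp. 517--533, 2003.

\bibitem{PR}
D.N. Politis and J.P. Romano. Bias-corrected nonparametric spectral estimation. {\it J. Time Ser. Anal.} 16, pp. 67--103, 1995.

\bibitem{Q}
J. Qian. The $p$-variation of partial sum processes and the empirical process. {\it Ann. Probab.} 26, pp. 1370--1383, 1998.

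\bibitem{Tay}
S.J. Taylor. Exact asymptotic estimates of Brownian path variation. {\it Duke Math. J.} 39, pp. 219--241, 1972.

\end{thebibliography}
\end{document}
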